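# On Stabilizing Binary Networked Public Goods Games with Altruism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Binary Networked Public Goods (BNPG) game need not have a pure strategy Nash equilibrium (PSNE). We ask whether altruism can always repair this. A planner may make any players altruistic towards any of their neighbours, with one prescribed strength $a>0$, and is content with any PSNE. We answer the question for heterogeneous games and every $a$. With asymmetric altruism, every game can be stabilized if and only if $a\ge 1$. In that range a greedy algorithm finds a solution in which each player cares about at most one neighbour. With symmetric altruism, every game can be stabilized if and only if $a=1$. So the guarantee is lost as soon as friends value each other even slightly more than themselves. For every fixed rational $a>0$ at which the guarantee fails, deciding whether a game can be stabilized is NP-complete. On complete graphs, symmetric altruism of any strength $a\ge1$ suffices.

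## 1 Introduction

In a BNPG game, each vertex of a network chooses whether to pay for an action, such as vaccination, that benefits herself and her neighbours. Such a game may have no PSNE, even with two players. Yu, Kempe and Vorobeychik [9] added an *altruistic network* to the model: a player counts $a$ times the benefit of each neighbour she cares about. The altruism is asymmetric if this network is directed, and symmetric if it is undirected.

Maiti and Dey [7] study two problems in this model. In the first, the altruistic network is given and one looks for a PSNE. In the second, Altruistic Network Modification (ANM), a strategy profile is given and one looks for an altruistic network that makes it a PSNE. Both problems may have no solution, and both are NP-complete.

We study what happens when neither the altruistic network nor the profile is given. *For which strengths $a$ does every BNPG game have an altruistic network under which some PSNE exists?* Every version of altruism design that asks for a PSNE depends on this question, since on a game without such a network no target and no budget can succeed. To our knowledge it has not been considered before.

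### 1.1 Contribution

| Altruism | $0<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| Asymmetric | **NP-complete** | always, **found in polynomial time** | **always, found in polynomial time** |
| Symmetric | **NP-complete** | always | **NP-complete** |

*Table 1. Stabilizing a heterogeneous BNPG game, for fixed rational $a$. Entries not in bold follow from the standard welfare argument.*

For asymmetric altruism and $a\ge1$, we stabilize every $n$-player game with at most $n-1$ arcs [Theorem 1]. This bound is tight [Proposition 1]. For $a<1$, a two-player game defeats both kinds of altruism [Proposition 2].

Our main result concerns symmetric altruism. The planner may omit any edge, so one might expect stronger altruism to do no harm. We show that for **every** $a>1$ there is a game that has no PSNE under **any** undirected altruistic network [Theorem 3]. In that game exactly one marginal benefit of one player lies strictly between zero and her cost, and at least one such value is necessary [Proposition 3]. No such game exists on a complete graph [Theorem 5].

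Finally, a single game that cannot be stabilized makes the decision problem NP-complete [Lemma 1]. This completes Table 1 [Theorems 2 and 4].

### 1.2 Related Work

The complexity of finding a PSNE in BNPG games without altruism is studied in [10, 3]. Kempe, Yu and Vorobeychik [6] induce equilibria by editing the input network.

The closest works are [9] and [7]. They show that symmetric ANM is NP-complete even with an infinite budget, on complete graphs [9] and on bounded degree graphs [7]. These reductions rule out one prescribed profile, whereas we must rule out all profiles at once. The authors of [9] propose objectives without a target, such as welfare, and note that many of their reductions depend on the target.

It is well known that a welfare maximizer is a PSNE when everybody maximizes welfare. Hoefer and Skopalik [4] ask how many altruists are needed to stabilize an optimum of a congestion game. Apt and Schäfer [1] ask what multiple of the welfare must be added to all payoffs to stabilize an optimum. In their model, any multiple larger than a successful one also succeeds. Existence of equilibria under a *given* social context is studied in [5, 2].

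## 2 Preliminaries

We use the model of [7] and write $[n]=\{1,\dots,n\}$. A (heterogeneous) BNPG game consists of a simple undirected input network $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ players, costs $c_v\ge0$, and non-negative non-decreasing externality functions $g_v$. We describe $g_v$ by its marginals $d_v(k)=g_v(k+1)-g_v(k)$, which may be arbitrary non-negative numbers. In algorithmic statements, all values are rational and listed explicitly.

In a profile $\mathbf x\in\{0,1\}^{\mathcal V}$, player $v$ *invests* if $x_v=1$. Her *load* $k_v$ is the number of investors in her closed neighbourhood in $\mathcal G$.

An altruistic network $\mathcal H$ is a directed or undirected graph on $\mathcal V$ that joins only pairs adjacent in $\mathcal G$. Let $N_v$ be the set of (out-)neighbours of $v$ in $\mathcal H$. For a strength $a>0$, the utility of $v$ is
$$U_v(\mathbf x)=g_v(k_v)+a\sum_{u\in N_v}g_u(k_u)-c_vx_v .$$
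As noted in [9], $\mathbf x$ is a PSNE exactly when every player $v$ satisfies
$$d_v(k_v-1)+a\sum_{u\in N_v}d_u(k_u-1)\ \ge\ c_v\qquad\text{if }x_v=1,\tag{1}$$
$$d_v(k_v)+a\sum_{u\in N_v}d_u(k_u)\ \le\ c_v\qquad\text{if }x_v=0.\tag{2}$$
We call the left side of the applicable inequality the *incentive* of $v$. Its first summand is her *own term*, and the others are *contributed* by her neighbours. All summands are non-negative.

### 2.1 Altruistic Stabilization

Fix $a$ and one of the two kinds of altruism. A game is *stabilizable* if it has a PSNE under some altruistic network of that kind. **Altruistic Stabilization** is the problem of deciding whether a given game is stabilizable. For rational $a$ it is in NP, with the pair $(\mathcal H,\mathbf x)$ as a certificate.

Statements marked $(\star)$ are proved in Section 6.

## 3 Results for Asymmetric Altruism

Asymmetric ANM is NP-complete already on trees [7]. Without a target and a budget, one pass over the players suffices on every graph, provided $a\ge1$.

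**Theorem 1.** *Let $a\ge1$. Every BNPG game is stabilizable with asymmetric altruism, by an acyclic network of maximum out-degree at most one. After sorting the costs, the network and a PSNE can be found with $O(n+|\mathcal E|)$ operations.*

*Proof.* Call a player $v$ *critical* in the current profile if $k_v\ge1$ and $d_v(k_v-1)>c_v$.

> **Algorithm 1.** Number the players so that $c_1\ge\dots\ge c_n$. Start with everybody investing and $\mathcal H$ empty. For $i=1,\dots,n$:
> 1. Look for a critical player $j\le i$ in the closed neighbourhood of $i$.
> 2. If one is found, keep $x_i=1$, and add the arc $(i,j)$ if $j\ne i$.
> 3. Otherwise set $x_i=0$ and update the loads.

The claims about $\mathcal H$ and the running time are immediate.

Suppose that $i$ is kept because of $j$. As long as $j$ is critical, every later player in the closed neighbourhood of $j$ is also kept. So the load of $j$ never changes again. Since $a\geq 1$, the final incentive of $i$ is at least $d_j(k_j-1)>c_j\ge c_i$. This gives (1).

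Now let $j$ be a final non-investor. She has no outgoing arc, and her load dropped in step $j$. Consider the last step $i\ge j$ in which her load dropped, say from $k+1$ to $k$. Player $i$ was not kept, so $j$ was not critical at the start of that step. Hence $d_j(k)\le c_j$, which is (2). ∎

The network of Theorem 1 has at most $n-1$ arcs, and this cannot be improved.

**Proposition 1 $(\star)$.** *For every $a\ge1$ and $n\ge2$, some game on an $n$-vertex star needs $n-1$ arcs to be stabilized.*

The assumption $a\ge 1$ is also necessary.

**Proposition 2.** *For every $0<a<1$, some two-player game with rational data is not stabilizable with either kind of altruism.*

*Proof.* Choose a rational $\gamma$ with $1<\gamma<1/a$. Take two adjacent players of cost $1$, with $(d_1(0),d_1(1))=(0,\gamma)$ and $(d_2(0),d_2(1))=(\gamma,0)$. Under any altruistic network, player 1 has incentive $\gamma>1$ if $x_2=1$, and at most $a\gamma<1$ if $x_2=0$. So a PSNE needs $x_1=x_2$. The same calculation for player 2 gives $x_2=1-x_1$. ∎

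Hardness follows by letting a formula switch off a game that has no equilibrium. This is a standard device; see, for example, [4, Theorem 7]. Here the switch has to work under all altruistic networks.

**Lemma 1 $(\star)$.** *Fix a rational $a>0$ and a kind of altruism. If some game with rational data is not stabilizable, then Altruistic Stabilization is NP-complete.*

Proposition 2 and Lemma 1 give the following.

**Theorem 2.** *For every fixed rational $0<a<1$, Altruistic Stabilization with asymmetric altruism is NP-complete.*

## 4 Results for Symmetric Altruism

We first record how far the usual welfare argument (cf. [4, 1]) reaches. Call a marginal *intermediate* if $0<d_v(k)<c_v$.

**Proposition 3.** *A game has a PSNE under $\mathcal H=\mathcal G$ if $a=1$, or if $a>1$ and no marginal is intermediate.*

*Proof.* Let $\mathbf x$ maximize $a\sum_v g_v(k_v)-\sum_v c_vx_v$. Then (1) and (2) hold with the own term multiplied by $a$. This implies (2). It also implies (1) if $a=1$ or the own term is zero. If the own term is at least $c_v$, then (1) is trivial. ∎

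One intermediate marginal is enough to defeat every network.

**Theorem 3.** *For every $a>1$, there is a BNPG game with $O\big((a/(a-1))^4\big)$ players and exactly one intermediate marginal that is not stabilizable with symmetric altruism. Its data are rational if $a$ is rational.*

The game simulates a feedback circuit that has no consistent state. Its wires are bundles of cheap players, which force the planner to use altruistic edges. A negating wire works when its input has a higher cost and a higher "tolerance" than its output, so such wires alone cannot close a loop. We restore tolerance by splitting the signal and merging it again, at a small loss in cost. The factor $a>1$ on the intermediate marginal then makes up for the lost cost.

### 4.1 The Construction

Let $L>12$ be the least integer with $a(L-12)>L+1$. Put
$$J=4L+2,\qquad B=6J,\qquad m=(L+1)B^2,\qquad \eta=\frac1{4a(L+1)m}.$$

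**The network.** The players are *gates* and *relays*. The gates, in order, are
$$u,\quad b_0,\dots,b_{2L},\quad t_1,\dots,t_L,\quad s_1,w_1,\dots,s_J,w_J,\quad p,\quad v.$$
In Sections 4.1 and 4.2, $u$ and $v$ denote these particular gates.

A *bundle* with tail $y$ and head $z$ is a set of $m$ new relays, each adjacent to exactly the two gates $y$ and $z$. It is either a NOT bundle $y\to z$ or a COPY bundle $y\Rightarrow z$. The bundles are
$$u\to b_0\Rightarrow b_1\to b_2\to\dots\to b_{2L},$$
$$b_{2i}\Rightarrow t_i\to s_1\qquad(i\in[L]),$$
$$s_1\to w_1\to s_2\to w_2\to\dots\to s_J\to w_J\to p\to v,\qquad s_J\to p.$$
Each bundle goes forward in the order of the gates, and each gate is an end of at most $L+1$ bundles. The only other edges of $\mathcal G$ join $u$ to each of $w_1,\dots,w_J,v$.

**Costs and weights.** We define these backwards along the order of the gates.

- Set $c_v=(L-12)B+1$.
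- Each bundle $t_i\to s_1$ has *weight* $B$. Every other bundle has weight one more than the cost of its head.
- Each gate other than $v$ costs one more than the total weight of the bundles leaving it, not counting $s_J\to p$.

This gives
$$c_{s_1}=(L-12)B+4J+3\le(L-11)B,\tag{3}$$
$$c_u=L(B+6)+3\le(L+1)B<a(c_v-1).\tag{4}$$
All weights lie in $[1,(L+1)B)$. Each of the two bundles leaving $s_J$ has weight at most $c_{s_J}-1$.

**Relays.** A relay $r$ in a bundle of weight $\omega$ has cost $\eta$ and marginals
$$\big(d_r(0),d_r(1),d_r(2)\big)=\begin{cases}\big(0,\ \frac{\omega}{am},\ 2\eta\big)&\text{in a NOT bundle,}\\[3pt] \big(2\eta,\ 0,\ \frac{\omega}{am}\big)&\text{in a COPY bundle.}\end{cases}$$
Each non-zero value here exceeds $\eta$.

**Gates.** Each gate $y$ has a *tolerance* $\sigma_y$:

| $y$ | $u$ | $b_0$ | $b_j\ (j\ge1)$ | $t_i$ | $s_i$ | $w_i$ | $p$ | $v$ |
|---|---|---|---|---|---|---|---|---|
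| $\sigma_y$ | $-1$ | $J-2$ | $J-1-j$ | $J-1-2i$ | $5(J-i)+8$ | $5(J-i)+4$ | $2$ | $0$ |

The two ends of a COPY bundle have equal tolerances. Let $R_y$ be the number of relays adjacent to $y$. Set $d_y(k)=2c_y$ for $k<R_y-\sigma_y$, and $d_y(k)=0$ otherwise, with the single exception
$$d_v(m+1)=c_v-1.$$
This is the only intermediate marginal. There are $O(L^4)$ players, and $L=O(a/(a-1))$.

### 4.2 Proof of Theorem 3

Suppose that $\mathbf x$ is a PSNE under an undirected network $\mathcal H$.

Call a non-investing relay *idle*. For a gate $y$, let $\mu_y$ count the adjacent idle relays and let $e_y$ count the adjacent investing gates. Then $k_y=R_y-\mu_y+e_y+x_y$. By (2), a non-investing gate has load at least $R_y-\sigma_y$. In other words,
$$x_y=0\quad\Longrightarrow\quad \mu_y\le\sigma_y+e_y.\tag{5}$$
For $y\ne u$ we have $\sigma_y+e_y\le5J+3\le B$. Also, every gate has positive load.

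Call $y$ *silent* if $d_y(k_y-1)=0$. A silent gate adds nothing to the incentive of any investor, including itself. By the definition of $d_y$,
$$\mu_y<\sigma_y+e_y+x_y\quad\Longrightarrow\quad y\text{ is silent},\tag{6}$$
except possibly when $y=v$ and $x_u=x_v=1$.

A NOT bundle is *violated* if neither end invests. A COPY bundle is *violated* if exactly one end invests. A bundle *pays* an investing end if it is a NOT bundle whose other end does not invest, or a COPY bundle whose other end invests.

**Lemma 2.**

(i) *Only violated bundles contain idle relays.*

(ii) *Relays contribute to an investing gate at most $\frac12$ plus the total weight of the bundles that pay it.*

(iii) *A violated bundle of weight $\omega$ with a silent tail and a non-investing head contributes more than $\omega-1$ to its head. In particular, that head must be $s_1$.*

*Proof.* Let $r$ be a relay with ends $y,z$, and put $j=x_y+x_z$. Then $d_r(j)=0$ if the bundle is violated, and $d_r(j)>\eta$ otherwise. An idle relay has load $j$, so (2) gives (i).

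In a paying bundle all relays invest, and each contributes at most $\omega/m$. Any other bundle at an investing gate is a NOT bundle whose relays have load $3$, or a COPY bundle whose relays have load $1$ or $2$. These relays contribute at most $2a\eta$ each, and at most $2a\eta(L+1)m=\frac12$ in total. This proves (ii).

For (iii), at least $m-B$ relays of the bundle invest, by (5) applied to the head. Each of them has own term zero and receives nothing from the tail. Its cost is positive, so it must be joined to the head in $\mathcal H$. Since $\mathcal H$ is undirected, it contributes $a\,d_r(j+1)=\omega/m$ to the head. The total is at least $\omega-B\omega/m>\omega-1$. Every head other than $s_1$ has cost $\omega-1$ and would therefore fail (2). ∎

**Lemma 3.** *Let $y\notin\{u,v\}$ be an investing gate. Then $y$ is silent. Moreover, some bundle entering $y$ pays it, unless*

(a) *$y=w_i$ for some $i$ and $u$ is not silent, or*

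(b) *$y=s_J$ and $x_{w_J}=x_p=0$.*

*Proof.* No NOT bundle at $y$ is violated, and $y$ is an end of at most one COPY bundle. If that bundle is violated, its other end $z$ has $x_z=e_z=0$ and $\sigma_z=\sigma_y$. Lemma 2(i) and (5) therefore give $\mu_y\le\sigma_y$ in all cases. So $y$ is silent by (6).

Assume that neither (a) nor (b) holds. Then no gate contributes to $y$, and the paying bundles that leave $y$ have total weight at most $c_y-1$. If no entering bundle pays $y$, its incentive is at most $c_y-\frac12$ by Lemma 2(ii). This contradicts (1). ∎

**Lemma 4.** *No bundle is violated, except possibly $u\to b_0$.*

*Proof.* Consider a violated COPY bundle. If its tail invests, the tail is silent by Lemma 3, which contradicts Lemma 2(iii). If its head invests, the head is not paid by its only entering bundle, which contradicts Lemma 3. So no COPY bundle is violated.

Suppose that some gate $y\ne u$ is the tail of a violated NOT bundle, and take the first such gate. Then $x_y=0$. Also $y\ne b_0$, since no NOT bundle leaves $b_0$. Hence no bundle entering $y$ is violated. All idle relays at $y$ therefore lie in NOT bundles from $y$ to non-investing heads. Applying (5) to these heads gives:

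- $\mu_y\le\sigma_{b_{j+1}}$ if $y=b_j$;
- $\mu_y\le(\sigma_{w_i}+1)+\sigma_p$ if $y=s_i$;
- $\mu_y\le\sigma_{s_{i+1}}$ if $y=w_i$ with $i<J$, and $\mu_y\le\sigma_p$ if $y=w_J$;
- $\mu_y\le\sigma_v+1$ if $y=p$.

Each bound is smaller than $\sigma_y$. In these cases $y$ is silent and the head of the violated bundle is not $s_1$. This contradicts Lemma 2(iii).

The remaining case is $y=t_i$, where $x_{t_i}=x_{s_1}=0$. For $1\le j<2L$, at least one of $b_j,b_{j+1}$ invests by the choice of $y$, and at most one invests by Lemma 3. So $b_2,b_4,\dots,b_{2L}$ all play the same strategy, and so do their copies $t_1,\dots,t_L$. Thus all $L$ bundles entering $s_1$ are violated.

By (5), these bundles contain at most $5J+3<11J/2$ idle relays in total. By (6), a gate $t_\ell$ that is not silent has at least $\sigma_{t_\ell}\ge J/2$ idle relays, all in its bundle to $s_1$. Hence at least $L-10$ of the gates $t_\ell$ are silent. By Lemma 2(iii) and (3), the incentive of $s_1$ exceeds
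$$(L-10)(B-1)\ge(L-11)B\ge c_{s_1}.$$
This contradicts (2). ∎

The next lemma is where $a>1$ is used, through (4).

**Lemma 5.** *The gates $u$ and $b_0$ do not both invest. Furthermore,*
$$x_{s_1}=x_{b_0},\qquad x_{s_{i+1}}=1-x_{w_i}\ \ (i<J),\qquad x_p=1-x_{s_J}x_{w_J},\qquad x_v=1-x_p.$$

*Proof.* The first claim is Lemma 3 applied to $b_0$.

The bundle $w_J\to p$ is not violated, so case (b) of Lemma 3 never occurs. By Lemmas 3 and 4, each of $b_2,\dots,b_{2L},s_1,\dots,s_J,p$ invests exactly when the tail of some entering bundle does not. The ends of each COPY bundle agree, so $x_{t_i}=x_{b_{2i}}=1-x_{b_0}$ for all $i$. The first three identities follow.

By Lemma 4, at least one of $p,v$ invests. Suppose that both do. Then $\mu_v=0$ and $k_v=m+1+x_u$. So the own term of $v$ is at most $c_v-1$, and relays contribute at most $\frac12$. We claim that $u$ contributes nothing to $v$.

- If $x_u=1$, then $\mu_u=0$ and $e_u\ge1$. So $u$ is silent by (6).
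- If $x_u=0$, the edge $\{u,v\}$ would contribute $a\,d_v(m+1)=a(c_v-1)>c_u$ to $u$, by (4). So this edge is not in $\mathcal H$.

The incentive of $v$ is therefore at most $c_v-\frac12$, which contradicts (1). ∎

We now rule out both strategies of $b_0$.

**Case $x_{b_0}=0$.** Then $x_{s_1}=0$. Applying Lemmas 4 and 5 alternately gives $x_{w_i}=1$ and $x_{s_i}=0$ for all $i$. Hence $x_p=1$, $x_v=0$ and $e_u=J$.

If $x_u=0$, the bundle $u\to b_0$ is violated. By (5) applied to $b_0$, we have $\mu_u\le J-2<\sigma_u+e_u$. So $u$ is silent, which contradicts Lemma 2(iii).

If $x_u=1$, then $\mu_u=\mu_v=0$ and $e_v=1$. So $u$ and $v$ are silent by (6), and all $w_i$ are silent by Lemma 3. By Lemma 2(ii), the incentive of $u$ is at most $c_u-\frac12$. This contradicts (1).

**Case $x_{b_0}=1$.** Then $x_u=0$, $\mu_u=0$ and $x_{s_1}=1$. By (5), $e_u\ge1$. If $v$ invests then so does $w_J$, by Lemma 5. So some $w_i$ invests, and we take the least such $i$.

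Then $x_{s_i}=1$, so the bundle entering $w_i$ does not pay it. By Lemma 3, $u$ is not silent. Now (6) forces $e_u=1$, so $w_i$ is the only investing gate adjacent to $u$. However, if $i<J$, then $x_{s_{i+1}}=0$ and $w_{i+1}$ invests. If $i=J$, then $x_p=0$ and $v$ invests.

Both cases are impossible, and Theorem 3 is proved. ∎

### 4.3 Complexity and Complete Graphs

Propositions 2 and 3, Theorem 3 and Lemma 1 together give the classification.

**Theorem 4.** *Let $a>0$. Every BNPG game is stabilizable with symmetric altruism if and only if $a=1$. For every other fixed positive rational $a$, Altruistic Stabilization with symmetric altruism is NP-complete.*

On complete graphs, it is NP-complete to decide whether symmetric altruism can induce a given profile [9]. Finding some profile that it can induce is easy when $a\ge1$.

**Theorem 5 $(\star)$.** *Let $a\ge1$. Every BNPG game on a complete graph is stabilizable with symmetric altruism. A suitable network and a PSNE can be found in polynomial time.*

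## 5 Conclusion and Future Work

We determined which strengths of altruism can stabilize all heterogeneous BNPG games: $a\ge1$ for asymmetric altruism, and only $a=1$ for symmetric altruism. At every other positive rational strength, recognizing the stabilizable games is NP-complete.

We leave two questions open. The first is whether a symmetric network and a PSNE can be found in polynomial time when $a=1$, where our proof only gives a local search procedure. The second is whether symmetric altruism with $a>1$ can fail on trees or in fully homogeneous games. Our construction uses both many cycles and unequal costs.

## References

1. K. R. Apt, G. Schäfer. Selfishness level of strategic games. *JAIR*, 2014. arXiv:1105.2432.
2. V. Bilò. On linear congestion games with altruistic social context. arXiv:1308.3329.
3. M. Gilboa, N. Nisan. Complexity of public goods games on graphs. *SAGT*, 2022. arXiv:2207.04238.
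4. M. Hoefer, A. Skopalik. Altruism in atomic congestion games. arXiv:0807.2011.
5. M. Hoefer, A. Skopalik. Social context in potential games. *WINE*, 2012.
6. D. Kempe, S. Yu, Y. Vorobeychik. Inducing equilibria in networked public goods games through network structure modification. *AAMAS*, 2020. arXiv:2002.10627.
7. A. Maiti, P. Dey. On binary networked public goods game with altruism. arXiv:2205.00442.
8. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
9. S. Yu, D. Kempe, Y. Vorobeychik. Altruism design in networked public goods games. *IJCAI*, 2021. arXiv:2105.00505.
10. S. Yu, K. Zhou, P. J. Brantingham, Y. Vorobeychik. Computing equilibria in binary networked public goods games. *AAAI*, 2020. arXiv:1911.05788.

## 6 Missing Proofs

**Proof of Proposition 1.** Give each leaf cost $1$ and marginals $(d(0),d(1))=(0,2)$. Give the centre cost $C=2an$, with $d(k)=2C$ for $k\le n-2$ and $d(n-1)=0$. Consider a PSNE under any network.

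If the centre invests, then all leaves invest by (2). The centre then has incentive at most $2a(n-1)<C$, a contradiction. So the centre does not invest, and (2) forces its load to be $n-1$. Every leaf therefore invests with own term zero, and needs an arc to the centre. ∎

**Proof of Lemma 1.** Fix a game $\Gamma$ with rational data that is not stabilizable. It has finitely many pairs $(\mathcal H,\mathbf x)$. So there is a rational $\delta>0$ such that each pair violates some instance of (1) or (2) by more than $a\delta$. Choose a rational $M>0$ such that $aM$ is at least every cost in $\Gamma$.

We reduce from Positive 1-in-3 SAT, which is NP-complete [8]. Its clauses are triples of variables, and it asks for an assignment that makes exactly one variable of each clause true. We build the following game in polynomial time.

- Each variable is a player whose cost and marginals are zero.
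- Each clause has its own copy of $\Gamma$, with the same costs and with shifted marginals $d'_h(0)=0$ and $d'_h(k+1)=d_h(k)$.
- Each player $h$ of a copy has a private *monitor*, adjacent to $h$ and to the three variables of the clause. The monitor has cost zero, $d(2)=M$, and $d(k)=\delta$ for $k\ne2$.

Suppose that the formula has a solution. Let the true variables, all monitors and all players of the copies invest. Let $\mathcal H$ consist of an arc, or an edge, from each $h$ to her monitor. Each monitor has load $3$ and so contributes $aM\ge c_h$ to $h$. Monitors satisfy (1) because their cost is zero, and variables are indifferent. This is a PSNE.

Conversely, take a PSNE under any network. All monitors invest, since their marginals exceed their cost. Suppose that some clause has $j\ne1$ investing variables, and restrict the network and the profile to its copy of $\Gamma$. The shift of the marginals cancels the unit of load that each monitor adds. So the incentives change only by losing the contributions of the monitors.

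This loss preserves (2). The monitor of an investor has load $j+2$, and contributes at most $a\,d(j+1)=a\delta$. So the restriction violates no inequality of $\Gamma$ by more than $a\delta$, which contradicts the choice of $\delta$. The investing variables therefore form a solution. ∎

**Proof of Theorem 5.** Number the players so that $c_1\le\dots\le c_n$. When $k$ players invest, every load equals $k$. For $0\le k<n$, put
$$T_k=\{i: d_i(k)>c_i\},\qquad A_k=T_k\cap[k].$$
Call $k\in[n]$ *good* if some player $z\ge k$ satisfies
$$d_z(k-1)+a\sum_{i\in A_{k-1}}d_i(k-1)\ge c_z.\tag{7}$$
If no $k$ is good, then $T_0=\emptyset$, and the all-zero profile is a PSNE under the empty network.

Otherwise, let $k$ be the largest good number, let $z\ge k$ satisfy (7), and write $A=A_{k-1}$. If $k<n$, then $k+1$ is not good, so $T_k\subseteq[k]$ and $T_k=A_k$. Choose the set $I$ of investors as follows.

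1. If $z=k$, take $I=[k]$.
2. If $z>k$ and some $y\in[k]$ lies outside $A\cup T_k$, take $I=([k]\setminus\{y\})\cup\{z\}$.
3. If $z>k$ and $[k]\setminus A\subseteq T_k$, take $I=[k]$.

Let $\mathcal H$ join all pairs of investors. In case 3, also join $z$ to every player of $[k]\setminus A$. In each case $|I|=k$ and $A\subseteq I$.

Players in $A$ satisfy (1) by their own terms. If $z$ invests, she satisfies (1) by (7). Every other investor $i$ is joined to $z$ and to all of $A$. Since $a\ge1$, (7) shows that her incentive is at least $c_z\ge c_i$.

If $k=n$, there are no non-investors and we are done. Otherwise no non-investor lies in $T_k$, so those isolated in $\mathcal H$ satisfy (2). The only other non-investor is $z$ in case 3, whose neighbours in $\mathcal H$ lie in $A_k$. Since $z\ge k+1$ and $k+1$ is not good, her incentive is less than $c_z$.

So $I$ is the investor set of a PSNE, and all choices above take polynomial time. ∎
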